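# Limits of Job Offloading and Resource Allocation: A $2\sqrt2-2$ Hardness Bound That Is Tight under Diffuse Coverage

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Mobile Edge Computing, a scheduler chooses both a server for each job and the bandwidth and computation that the job receives. Gao and Easwaran gave a $\frac16$-approximation for maximizing total utility in this joint problem. We prove that it is NP-hard to exceed the ratio $2\sqrt2-2\approx0.828$ by any constant, even with identical servers of constant capacity and at most two accessible servers per job. The previous bounds were $10/11$ and, under the Unique Games Conjecture, $129/145$. Our constant is exact for *diffuse* inputs, in which the jobs shared by any two servers are worth a vanishing fraction of the optimal utility per server. On these inputs, a randomized algorithm attains it in the limit, in expected time polynomial in the input size and the capacities. With any fixed number $d\ge3$ of resources, both results hold with the smaller constant $0.768\ldots$.

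## 1 Introduction

Mobile Edge Computing (MEC) lets vehicles send time-critical jobs to roadside edge servers (ESs). A job can meet its deadline with a fast upload and slow processing, or the reverse. The Deadline-constrained job Offloading and resource Allocation Problem (DOAP) exploits this freedom: it selects an ES and an allocation of both resources for each job, so as to maximize the total utility.

Gao and Easwaran gave a $\frac16$-approximation for DOAP [1] and later a $\frac14$-approximation [2]. Since one ES can be optimized by dynamic programming, the separable assignment algorithm of Fleischer et al. [3] gives the ratio $1-1/e$. The matching hardness result in [3] uses richer constraints than two capacities. To our knowledge, the strongest hardness results for DOAP come from its special case, the Generalized Assignment Problem (GAP). They are the bound $10/11\approx0.909$ of Chakrabarty and Goel [4] and, under the Unique Games Conjecture, the bound $129/145\approx0.890$ of Viswanathan [5]. GAP has one resource and fixed demands, so neither bound reflects the trade-off that defines DOAP.

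In this paper, we show that this trade-off gives a much stronger bound. Let $\rho_2=2\sqrt2-2$, and for $d\ge3$ let $\rho_d=\tau\approx0.768$. These constants are the solutions in $(0,1)$ of
$$1-\rho_2=\rho_2^2/4,\qquad 1-\tau=e^{-\tau}/2. \tag{1}$$
We prove two results for every fixed number $d\ge2$ of resources. DOAP is the case $d=2$.

- **Hardness (Theorem 1).** The ratio $\rho_d+\varepsilon$ is NP-hard to achieve. For every $\delta>0$, this holds even on $\delta$-diffuse inputs, where any two ESs share jobs worth at most $\delta$ times the optimal utility per ES.
- **Tightness (Theorem 2).** On $\delta$-diffuse inputs, a randomized algorithm achieves the ratio $\rho_d-4d\delta^{1/3}$. As in [1], its running time depends polynomially on the capacities.

Our reduction uses large jobs that block a server, as in [4, 5], and Feige's partition systems [6]. Its new ingredient is that the *shape* of the capacity left by a large job can encode a label from an arbitrarily large alphabet. The number $2\sqrt2-2$ also appears in Kalaitzis et al. [7], as an integrality gap for budgeted allocation.

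Our algorithm samples LP configurations on only some of the servers, an idea used by Cohen, Kulik and Shachnai [8] for identical two-dimensional bins. Its analysis combines Border's theorem [9], used in the spirit of fair contention resolution [10], with an exchange argument that is special to two resources.

## 2 System Model and Problem Formulation

### 2.1 System Architecture

We use the model of [1]. There are $M$ ESs, and ES $m_k$ has $B_k$ bandwidth units and $C_k$ computing units. Job $n_j$ has an input size $\theta_j$, a deadline and a set of accessible ESs.

Our reduction needs only the simplest setting. Every ES has one network ring, every bandwidth unit has data rate $1$, vehicles stay in range, and all deadlines are hard and equal to $1$. A job given $b$ bandwidth units and $c$ computing units then earns its utility if and only if
$$\theta_j/b+t_j^p(c)\le1, \tag{2}$$
where $t_j^p(c)$ is its processing time. We call $t_j^p$ *regular* if it is the same on all ESs, it is positive, convex and nonincreasing, and $c\,t_j^p(c)$ is nondecreasing. Thus extra computing units have diminishing returns, and speedup is at most linear.

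### 2.2 Problem Formulation

We state the problem for $d$ resources. ES $m_k$ has a capacity vector $\mathbf A_k\in\mathbb Z_{>0}^d$. An *assignment instance* $\ell$ consists of a job, an ES, a positive integer demand vector $\mathbf a_\ell$ that fits that ES, and a rational utility $u(\ell)>0$. Let $\mathcal L_j$ be the set of instances of job $n_j$, and let $\mathcal E_k$ be the set of instances on $m_k$. Problem $\mathbf P_d$ is
$$\max\sum_\ell u(\ell)x_\ell\quad\text{s.t.}\quad \sum_{\ell\in\mathcal E_k}\mathbf a_\ell x_\ell\le\mathbf A_k\ \ \forall k,\qquad\sum_{\ell\in\mathcal L_j}x_\ell\le1\ \ \forall j,\qquad x_\ell\in\{0,1\}. \tag{3}$$
Problem $\mathbf P_2$ is problem $\mathbf P$ of [1]. Capacities are encoded in unary, $\mathrm{OPT}$ is the optimum of (3), and $U_j=\max_{\ell\in\mathcal L_j}u(\ell)$. A job is *shared* if it has instances on at least two ESs, and *private* otherwise. Its instances are named likewise.

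**Definition 1 (Diffuse Input).** An input is *$\delta$-diffuse* if, for any two distinct ESs, the jobs with instances on both satisfy $\sum_jU_j\le\delta\cdot\mathrm{OPT}/M$.

This condition places no restriction on the demands, and the shared jobs together may carry all of the utility.

## 3 Mode Selecting Reduction

We reduce from Label Cover. An input is a simple bipartite graph $(V,W,E)$, an alphabet $\Gamma$, and a map $\pi_{vw}:\Gamma\to\Gamma$ for each edge $vw$. A labeling $\psi:V\cup W\to\Gamma$ satisfies $vw$ if $\pi_{vw}(\psi(v))=\psi(w)$. We use the following standard result, obtained by parallel repetition of 3SAT-5.

**Fact 1 ([6, 11, 12]).** For every $\gamma>0$ there are an alphabet $\Gamma$ and integers $D_1,D_2\ge1/\gamma$ with the following property. On inputs where all degrees in $V$ equal $D_1$ and all degrees in $W$ equal $D_2$, it is NP-hard to distinguish whether some labeling satisfies all edges or every labeling satisfies at most a $\gamma$ fraction.

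**Servers and modes.** Fix an integer $R\ge2$, with $R=2$ when $d=2$. The ESs are the vertices of $V$, so $M=|V|$. Greedily color $V$ with $D_1D_2$ colors so that distinct vertices with a common neighbor get different colors. Number the (color, label) pairs from $1$ to $Q=D_1D_2|\Gamma|$, and call these numbers *modes*. Let $s(v,a)$ be the mode given by the color of $v$ and the label $a$. Set
$$\Lambda=D_1D_2^{R-1}R^{|\Gamma|},\qquad K=(\Lambda+1)^2,\qquad b_s=K^{Q-s},\qquad c_s=K^{2s}.$$
Every ES has capacities $B=3\Lambda K^Q$ and $C=3\Lambda K^{2Q}$. If $d\ge3$, each further resource has capacity $\Lambda+1$, and every instance uses one unit of it.

Let $\kappa=\rho_2/2$ if $d=2$, and let $\kappa=1-e^{-\tau}$ otherwise. In both cases $\kappa>1/3$.

**Anchor jobs.** For each $v\in V$ and $a\in\Gamma$, create a job of utility $\lceil\kappa\Lambda\rceil$ that can access only $v$. With $s=s(v,a)$, put
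$$b^*=B-\Lambda b_s,\qquad c^*=C-\Lambda c_s,\qquad\theta=\frac{b^*}{c^*},\qquad t^p(c)=\frac{c^*-1}{\min\{c,c^*\}}.$$
This processing time is regular, and (2) holds exactly when $b\ge b^*$ and $c\ge c^*$. Since $b^*>B/2$, an ES runs at most one anchor job.

**Test jobs.** Create a job of utility $1$ for every tuple $(w,v_1,\dots,v_R,h)$, where $w\in W$, the $v_i$ are neighbors of $w$ (repetitions allowed), and $h:\Gamma\to\{1,\dots,R\}$. There are $|W|D_2^RR^{|\Gamma|}=M\Lambda$ such jobs. The job can access $v_1,\dots,v_R$, and its mode set is
$$T=\{s(v_i,a):1\le i\le R,\ a\in\Gamma,\ h(\pi_{v_iw}(a))=i\}.$$
Its parameters are
$$\theta=\frac14,\qquad t^p(c)=1-\frac{g(c)}{4K^Q},\qquad g(c)=\sum_{s\in T}\min\{K^s,\ c/K^s\}.$$
The function $g$ is concave and nondecreasing, and its right derivative satisfies $cg'(c)\le g(c)\le2K^Q$. Hence $t^p$ is regular. Condition (2) becomes $b\,g(c)\ge K^Q$.

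The instances of a job are all allocations on its accessible ESs that fit and satisfy (2). All parameters are constants, so the reduction takes polynomial time.

**Lemma 1.** *If $s\in T$, the test job meets its deadline with allocation $(b_s,c_s)$. If $s\notin T$, it misses its deadline with every allocation $(b,c)\le(\Lambda b_s,\Lambda c_s)$.*

*Proof.* If $s\in T$, then $g(c_s)\ge K^s$, so $b_sg(c_s)\ge K^Q$. If $s\notin T$, then
$$g(c)\le\sum_{i<s}K^i+\sum_{i>s}\Lambda K^{2s-i}\le\frac{(\Lambda+1)K^s}{K-1}.$$
Since $K-1=\Lambda(\Lambda+2)$, we get $b\,g(c)\le\frac{\Lambda+1}{\Lambda+2}K^Q<K^Q$. ∎

**Theorem 1.** *For fixed $d\ge2$ and $\varepsilon,\delta>0$, it is NP-hard to approximate $\mathbf P_d$ within $\rho_d+\varepsilon$. This holds on $\delta$-diffuse inputs with hard deadlines, regular processing times, and identical ESs whose capacities depend only on $\varepsilon$ and $\delta$. For $d=2$, it holds even if every job can access at most two ESs.*

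*Proof.* A uniformly random test job is obtained by choosing $w$ uniformly, and then choosing $v_1,\dots,v_R$ and $h$ independently and uniformly. Each $v_i$ is uniform on $V$.

**Diffuseness.** Two given distinct ESs both occur in a random test job with probability at most $R^2/(MD_2)$. They therefore share utility at most $R^2\gamma\Lambda$. The anchor jobs alone give $\mathrm{OPT}\ge M\Lambda/3$, so the input is $3R^2\gamma$-diffuse.

**Completeness.** Suppose $\psi$ satisfies all edges. Each ES $v$ runs the anchor job $(v,\psi(v))$ with its minimal allocation. This leaves $(\Lambda b_s,\Lambda c_s)$, where $s=s(v,\psi(v))$.

Send each test job to $v_i$, where $i=h(\psi(w))$. The mode $s$ of this ES lies in $T$, so by Lemma 1 the allocation $(b_s,c_s)$ suffices. Each ES receives exactly $R\cdot D_1D_2^{R-1}R^{|\Gamma|-1}=\Lambda$ test jobs, so all capacities are respected. Hence
$$\mathrm{OPT}\ge(1+\kappa)M\Lambda. \tag{4}$$

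**Soundness.** Suppose every labeling satisfies at most a $\gamma$ fraction of the edges, and fix a feasible solution. If $v$ runs the anchor job $(v,a)$, call $v$ *anchored* and set $\psi(v)=a$. Let $\lambda$ be the fraction of anchored ESs, and let $\lambda_w$ be this fraction among the neighbors of $w$. Then $\mathbb E_w\lambda_w=\lambda$. Since $\Lambda\ge1/\gamma$, the anchor jobs earn at most $(\kappa\lambda+\gamma)M\Lambda$.

Say that position $i$ of a test job *passes* if $v_i$ is anchored and $h(\pi_{v_iw}(\psi(v_i)))=i$. Distinct ESs accessible to the job have distinct colors. By Lemma 1, the job can therefore run on an anchored ES only if some position passes.

Say that two positions *collide* if both are anchored and their labels have the same projection to $w$. Let $\nu_w(a)$ be the fraction of neighbors of $w$ that are anchored and project to $a$. Two given positions collide with probability
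$$\mathbb E_w\sum_a\nu_w(a)^2\le\mathbb E_w\max_a\nu_w(a)\le\gamma,$$
because labeling each $w$ by a maximizer satisfies at least an $\mathbb E_w\max_a\nu_w(a)$ fraction of the edges. Given $w,v_1,\dots,v_R$ without collisions, the anchored positions pass independently, each with probability $1/R$.

*Case $d=2$.* A test job is lost if both positions are anchored and neither passes. This has probability at least $(\mathbb E_w\lambda_w^2-\gamma)/4\ge\lambda^2/4-\gamma$. The total utility divided by $M\Lambda$ is thus at most
$$\kappa\lambda+1-\lambda^2/4+2\gamma\le\rho_2(1+\kappa)+2\gamma. \tag{5}$$
Here the left side is maximized at $\lambda=2\kappa=\rho_2$, and we used (1).

*Case $d\ge3$.* By the third resource, the unanchored ESs run at most $(1-\lambda+\gamma)M\Lambda$ test jobs. Some position passes with probability at most
$$1-\mathbb E_w(1-\lambda_w/R)^R+R^2\gamma\le1-e^{-\lambda}+1/R+R^2\gamma,$$
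by convexity and $(1-\lambda/R)^R\ge e^{-\lambda}-1/R$. The total utility divided by $M\Lambda$ is thus at most
$$\kappa\lambda+2-\lambda-e^{-\lambda}+\tfrac1R+(R^2+2)\gamma\le\tau(1+\kappa)+\tfrac1R+(R^2+2)\gamma. \tag{6}$$
Here the left side is concave with derivative zero at $\lambda=\tau$, and we again used (1).

Choose $R$ large if $d\ge3$, and then choose $\gamma$ small. Comparing (4) with (5) or (6) proves the theorem. ∎

## 4 Reserve and Round Algorithm

The bounds (5) and (6) are largest when a $1-\rho_d$ fraction of the ESs give up their anchor jobs. We now show that this strategy works on every diffuse input, with arbitrary utilities and any number of ESs per job. Write $\rho=\rho_d$ and $p=1-\rho$.

A *configuration* of $m_k$ is a possibly empty subset of $\mathcal E_k$ that fits $\mathbf A_k$ and has at most one instance per job. The configuration LP [3] chooses a distribution $\mu_k$ over the configurations of each ES. With $x_\ell=\Pr_{S\sim\mu_k}[\ell\in S]$ for $\ell\in\mathcal E_k$, it maximizes $\sum_\ell u(\ell)x_\ell$ subject to $\sum_{\ell\in\mathcal L_j}x_\ell\le1$ for all $j$. Its value is at least $\mathrm{OPT}$.

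> **Algorithm 1: $\mathtt{ReserveRound}$**
> 1. Solve the configuration LP.
> 2. Independently give each ES a *state* $\sigma_k$. With probability $p$, the ES is *reserved*, written $\sigma_k=\star$. Otherwise $\sigma_k$ is a configuration drawn from $\mu_k$.
> 3. Select the private instances of all drawn configurations. Let $\mathbf A_k(\sigma_k)$ be the remaining capacity of $m_k$.
> 4. Find an optimal basic solution of the LP relaxation of (3) for the shared jobs and the remaining capacities. Select the instances whose variables equal $1$.

**Theorem 2.** *For fixed $d\ge2$, $\mathtt{ReserveRound}$ runs in expected polynomial time and returns a feasible solution of $\mathbf P_d$. On $\delta$-diffuse inputs, its expected utility is at least $(\rho_d-4d\delta^{1/3})\mathrm{OPT}$.*

The main step is to construct a fractional assignment of the shared jobs that respects the remaining capacities in expectation. It is used only in the analysis.

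**Lemma 2.** *There are functions $z_\ell\ge0$ of the states, one for each shared instance, with the following properties.*

- *(a) $\mathbb E z_\ell=\rho x_\ell$.*
- *(b) $\mathbb E\big[\sum_{\text{shared }\ell\in\mathcal E_k}\mathbf a_\ell z_\ell\mid\sigma_k\big]\le\mathbf A_k(\sigma_k)$ for every $k$.*
- *(c) For each shared job $n_j$, we have $\sum_{\ell\in\mathcal L_j}z_\ell\le1$, and these $z_\ell$ depend only on the states of the ESs on which $n_j$ has instances.*

We use the asymmetric form of Border's theorem.

**Fact 2 ([9]).** Let $\sigma_k$ be finitely many independent random variables with finite supports, and let $Y_k(\sigma_k)\ge0$. For a set $E_k$ of values of $\sigma_k$, write $q_k=\Pr[\sigma_k\in E_k]$ and $w_k=\mathbb E[Y_k\mathbf 1[\sigma_k\in E_k]]$. Suppose that every choice of sets satisfies
$$\prod_k(1-q_k)+\sum_kw_k\le1. \tag{7}$$
Then there are functions $Z_k\ge0$ of these variables with $\sum_kZ_k\le1$ and $\mathbb E[Z_k\mid\sigma_k]=Y_k$.

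To prove Lemma 2, we specify the desired conditional means $y_\ell(\sigma_k)=\mathbb E[z_\ell\mid\sigma_k]$ for $\ell\in\mathcal E_k$. Properties (a) and (b) depend only on these means. For a fixed shared job $n_j$ and each ES on which it has instances, put
$$Y_k=\sum_{\ell\in\mathcal L_j\cap\mathcal E_k}y_\ell,\qquad\xi_k=\sum_{\ell\in\mathcal L_j\cap\mathcal E_k}x_\ell,$$
so that $\sum_k\xi_k\le1$. If (7) holds, then $z_\ell=Z_ky_\ell/Y_k$ (with $0/0=0$) has the desired means and satisfies (c). ESs with $\xi_k=0$ have $Y_k=0$ and can be ignored.

The left side of (7) is affine in each pair $(q_k,w_k)$, nonincreasing in $q_k$ and increasing in $w_k$. This will reduce (7) to a few extreme cases.

### 4.1 Two Resources

**Lemma 3 (Exchange).** *Let $\mathbf v,\mathbf v'\in\mathbb R^2_{\ge0}$. Let $f,f'\in[0,1]$ be maximal subject to $f\mathbf v\le\mathbf v'$ and $f'\mathbf v'\le\mathbf v$. Then, coordinatewise,*
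$$(1-f)\mathbf v+(1-f')\mathbf v'\le\max\{\mathbf v,\mathbf v'\}.$$

*Proof.* If the vectors are comparable, then $f=1$ or $f'=1$, and the claim follows. Otherwise assume $v_1>v_1'$ and $v_2<v_2'$. Then $f=v_1'/v_1$, so the first coordinate is at most $(v_1-v_1')+v_1'=v_1$. The second coordinate is symmetric. ∎

*Proof of Lemma 2 for $d=2$.* Recall that $\rho^2=4p$.

**The conditional means.** Fix $m_k$, and let $S,S'$ be independent samples from $\mu_k$. Let $S\ominus S'$ be the set of shared instances in $S$ whose jobs do not occur in $S'$, and let $\mathbf a(S\ominus S')$ be their total demand. Let $f(S,S')$ be the largest $f\in[0,1]$ with $f\,\mathbf a(S\ominus S')\le\mathbf a(S'\ominus S)$. Define
$$y_\ell(S)=\mathbf 1[\ell\in S]+\frac\rho2\,\mathbb E_{S'}\Big[f(S',S)\mathbf 1[\ell\in S'\ominus S]-\mathbf 1[\ell\in S\ominus S']\Big],$$
$$y_\ell(\star)=2\,\mathbb E_{S,S'}\Big[(1-f(S,S'))\mathbf 1[\ell\in S\ominus S']\Big].$$
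These numbers are nonnegative. Informally, two configurations release part of the jobs on which they differ. Each takes over as much as it can from the other, and the reserved state takes the rest.

Property (a) follows from the symmetry of $S,S'$ and from $\rho^2/2=2p$. For (b), the definition of $f$ shows that the load in state $S$ is at most the demand of the shared instances of $S$, which fits $\mathbf A_k(S)$. The load in state $\star$ is
$$\mathbb E\big[(1-f(S,S'))\,\mathbf a(S\ominus S')+(1-f(S',S))\,\mathbf a(S'\ominus S)\big].$$
This is at most $\mathbf A_k$ by Lemma 3.

**Extreme cases of (7).** Fix a shared job and an ES, and drop the index $k$. The state is a configuration containing the job with probability $\rho\xi$. In those states,
$$Y=\alpha:=1-\rho(1-\xi)/2>\tfrac12.$$
In any other configuration $Y\le\rho\xi/2$, and in the reserved state $Y\le2\xi(1-\xi)$. Let $\omega\le\frac12$ be the larger of these two bounds. Since $\mathbb EY=\rho\xi$, every set of states satisfies
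$$w\le\min\{\alpha q,\ \ \alpha\rho\xi+\omega(q-\rho\xi),\ \ \rho\xi\}.$$
The right side is the piecewise linear function through the points
$$P_0=(0,0),\qquad P_1=\big(\rho\xi,\ \rho\xi-2p\xi(1-\xi)\big),\qquad P_2=\big(1-\max\{\rho(1-\xi),p\},\ \rho\xi\big),$$
and it is constant after $P_2$. It therefore suffices to check (7) when each $(q_k,w_k)$ is one of these three points.

Let $I$ and $J$ be the sets of ESs at $P_1$ and $P_2$. Put $r=\sum_I\xi_k$, $s=\sum_J\xi_k$ and $G=\prod_J\max\{\rho(1-\xi_k),p\}$. Then (7) reads
$$G\prod_I(1-\rho\xi_k)\le1-\rho(r+s)+2p\sum_I\xi_k(1-\xi_k).$$
The right side is at least $p$. We are thus done if some factor of $G$ equals $p$, and may assume $G=\prod_J\rho(1-\xi_k)$.

Bonferroni's inequality gives $\prod_I(1-\rho\xi_k)\le1-\rho r+2p\big(r^2-\sum_I\xi_k^2\big)$. Since $G\le1$, it is enough to prove
$$(1-\rho r)G\le1-\rho(r+s)+2pr(1-r). \tag{8}$$

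**Proof of (8).** Let $n=|J|$. If $n=0$, then $G=1$ and $s=0$, so (8) holds. For fixed $G$ and $s$, the right side minus the left side is concave in $r$. We therefore need only check $r=0$ and $r=1-s$.

If $n=1$, then $G=\rho(1-s)\le1-\rho s$, which settles $r=0$. At $r=1-s$ we have $G=\rho r$. Using $\rho/p=2+2\sqrt2$, the difference of the two sides is
$$p(1+2r+2r^2)-\rho r=p(1-\sqrt2\,r)^2\ge0.$$

If $n\ge2$, the AM–GM inequality gives $G\le\rho^n(1-s/n)^n$. The ratio $(1-s/n)^n/(2-s)^2$ is nondecreasing on $[0,1]$, as its logarithmic derivative is $\frac1{1-s/2}-\frac1{1-s/n}\ge0$. Hence
$$G\le\rho^n(1-1/n)^n(2-s)^2\le p(2-s)^2.$$
For the last step, $\rho^n(1-1/n)^n/p$ equals $1$, $32\rho/27<1$ and $81\rho^2/64<1$ for $n=2,3,4$. For $n\ge5$ it is at most $4\rho^3/e<1$.

The convex function $p(2-s)^2$ is at most $1-\rho s$ at $s=0$ and $s=1$, and hence on $[0,1]$. This settles $r=0$. At $r=1-s$ we have $G\le p(1+r)^2$, so the difference of the two sides is at least
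$$p\big(\rho r(1+r)^2-3r^2\big)\ge p(4\rho-3)r^2\ge0.\qquad∎$$

### 4.2 Three or More Resources

*Proof of Lemma 2 for $d\ge3$.* Now $\rho=\tau$ and $e^{-\tau}=2p$. Set
$$y_\ell(S)=\frac{1-2p}{\tau}\mathbf 1[\ell\in S],\qquad y_\ell(\star)=x_\ell.$$
Property (a) holds because $(1-2p)+p=\tau$. Property (b) holds because $1-2p\le\tau$ and the mean demand of a configuration fits $\mathbf A_k$.

In (7), we may remove the states with $Y_k=0$ from $E_k$. Each pair $(q,w)$ is then a convex combination of
$$(0,0),\qquad(\tau\xi,\ (1-2p)\xi),\qquad(p,\ p\xi),\qquad(\tau\xi+p,\ \tau\xi),$$
so it suffices to consider these points. Each of them satisfies $1-q\le(1-w/\xi)^\xi$. This is trivial for the first point. For the others it reads
$$1-\tau\xi\le e^{-\tau\xi},\qquad\tau\le\tau^\xi,\qquad\tau(1-\xi)\le p^\xi.$$
For the last inequality, $p>e^{-3/2}$ and $1-\xi\le e^{-\xi-\xi^2/2}$ give $\tau(1-\xi)p^{-\xi}\le\tau e^{1/8}<1$.

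Since $\sum_k\xi_k\le1$, the weighted AM–GM inequality now yields
$$\prod_k(1-q_k)\le\prod_k(1-w_k/\xi_k)^{\xi_k}\le1-\sum_kw_k.\qquad∎$$

### 4.3 Approximation Ratio

*Proof of Theorem 2.* The output is feasible by construction. Let $H=\mathrm{OPT}/M$ and $\eta=\delta^{1/3}$. We may assume $H>0$ and $4d\eta<1$. We turn the assignment $z$ of Lemma 2 into a feasible solution of the LP in step 4. Fix $m_k$ and condition on its state.

**A variance bound.** Consider a sum $F=\sum_jF_j$ over the shared jobs with instances on $m_k$. Suppose $0\le F_j\le U_j$, and $F_j$ depends only on the states of the ESs on which $n_j$ has instances.

Reveal the states of the other ESs one at a time, and let $D_{ji}$ be the increment of the Doob martingale of $F_j$ at $m_i$. By independence, $D_{ji}=0$ unless $n_j$ has an instance on $m_i$. The Cauchy–Schwarz inequality and Definition 1 give
$$\operatorname{Var}F=\sum_{i\ne k}\mathbb E\Big(\sum_jD_{ji}\Big)^2\le\delta H\sum_{i\ne k}\sum_j\frac{\mathbb ED_{ji}^2}{U_j}=\delta H\sum_j\frac{\operatorname{Var}F_j}{U_j}\le\delta H\,\mathbb EF. \tag{9}$$

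**Restoring the capacities.** Consider the shared instances on $m_k$ with $y_\ell(\sigma_k)>0$. If there are any, then (b) shows that all remaining capacities are positive. Let $\tilde a_{\ell i}$ be the demand of $\ell$ for resource $i$, divided by the remaining capacity of that resource.

Discard the instances with $u(\ell)<\eta H\sum_i\tilde a_{\ell i}$. By (b), this loses expected utility at most $d\eta H$. Summing over the other instances, put
$$\Phi=\sum_\ell u(\ell)z_\ell,\qquad\phi=\mathbb E\Phi,\qquad X_i=\sum_\ell\tilde a_{\ell i}z_\ell.$$
By (c), inequality (9) applies to $\Phi$ and to $\eta HX_i$. Since $\mathbb EX_i\le1$, it gives
$$\mathbb E\Phi^2\le(\phi+\delta H)^2,\qquad\mathbb E\big[(X_i-1)_+^2\big]\le\operatorname{Var}X_i\le\delta/\eta=\eta^2.$$
Dividing these $z_\ell$ by $\max\{1,X_1,\dots,X_d\}$ makes them fit the remaining capacity. By Cauchy–Schwarz, their expected utility is then at least
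$$\phi-\sum_i\mathbb E\big[\Phi\,(X_i-1)_+\big]\ge(1-d\eta)\phi-d\eta\delta H. \tag{10}$$
We do this on every ES. No variable increases, so the job constraints still hold.

**Total utility.** A basic solution in step 4 has at most $dM$ more positive variables than tight job constraints. A job with a fractional variable either has two positive variables or has a constraint that is not tight. Hence there are at most $dM$ such jobs. Every shared job has $U_j\le\delta H$, so dropping them loses at most $d\delta\,\mathrm{OPT}$.

Step 3 selects each private instance with probability $\rho x_\ell$. Average (10) over the state of $m_k$, sum over $k$, and use (a). The expected utility of the output is at least
$$(1-d\eta)\,\rho\sum_\ell u(\ell)x_\ell-(d\eta+d\eta\delta+d\delta)\mathrm{OPT}\ge(\rho-4d\eta)\mathrm{OPT}.$$

**Time complexity.** Separation for the dual of the configuration LP is a multiple-choice knapsack problem with $d$ unary capacities, which dynamic programming solves in polynomial time. The ellipsoid method therefore gives an optimal solution of polynomial support, as in [3]. A coin of bias $p$ can be sampled exactly in expected polynomial time by comparing random bits with the binary digits of $p$. Step 4 solves an LP of polynomial size. ∎

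## 5 Result Discussion

Table 1 summarizes the bounds. The entries in the last column are optimal among randomized polynomial-time algorithms unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

**Table 1: Approximability of $\mathbf P_d$**

| Resources | Earlier hardness | NP-hardness (Theorem 1) | Ratio on $\delta$-diffuse inputs as $\delta\to0$ (Theorem 2) |
|---|---|---|---|
| $d=2$ | $0.909$; $0.890$ under Unique Games | $0.828$ | $0.828$ |
| fixed $d\ge3$ | the same bounds, inherited from GAP | $0.768$ | $0.768$ |

On diffuse inputs, a third resource strictly lowers the threshold, while further resources do not. The step that breaks in three dimensions is Lemma 3, which fails for the vectors $(1,1,0)$ and $(1,0,1)$. With two resources, two accessible ESs per job already give the worst case.

These are worst-case statements. The capacities in Theorem 1 are very large constants. The sets of accessible ESs are arbitrary, as formulation (3) permits, and we do not claim that they arise from a planar road layout.

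## 6 Conclusion

We showed that the $\frac16$ ratio for DOAP cannot be improved to $2\sqrt2-2+\varepsilon$ unless $\mathrm P=\mathrm{NP}$. We also determined the exact threshold on diffuse inputs for every fixed number $d\ge2$ of resources. For unrestricted inputs, we leave open where the best ratio lies between $1-1/e$ and $2\sqrt2-2$. By Theorem 2, a stronger hardness result would have to use inputs in which some two ESs share a non-negligible part of the optimal utility per ES.
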